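# Counterfactual Probabilities from Many Instruments Reported One at a Time: Sharp Bounds, a Gaussian Limit and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the effect of a treatment by means of an instrument is important in clinical trials, genetic epidemiology, and disputes over liability. [Balke and Pearl, 1994] derived the sharp bounds for a binary treatment and response from the table of one binary instrument. This paper extends their theorem to any number of instruments, each reported only through its own table. Intersecting the single-instrument bounds is then not sharp, and as the instruments become weak the width of the intersection tends to 1. We derive the sharp bounds and show that their width is at most $1-R^2$, where $R^2$ is the share of the variance of the treatment that the instruments explain additively. Exact evaluation is #P-hard, but for independent instruments approximate evaluation takes polynomial time. Our main result concerns many independent weak instruments. Under a strict feasibility condition, the sharp bounds are then given by a convex program in seven variables, up to an explicit error that does not depend on the number of instruments or on their distributions. Under a further checkable condition the program has a closed-form solution. We apply the results to weak-instrument studies and to product liability.

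## 1 INTRODUCTION

A study with several instruments $Z_1,\dots,Z_n$ is often summarized by the tables

$$P(y,d\mid z_1),\quad\dots,\quad P(y,d\mid z_n),$$

where $D$ is the treatment received and $Y$ is the response. A typical instance is a genetic study that gives the frequency of each variant in the four groups defined by exposure and disease. The full table $P(y,d\mid z_1,\dots,z_n)$ has exponentially many rows and is seldom available.

For one binary instrument, [Balke and Pearl, 1994] found the tightest bounds on the average causal effect (ACE) of $D$ on $Y$. With several instruments one can apply their formula to each table and intersect the results. This ignores the fact that all the instruments act on the same people at the same time.

Consider a clinic that sends two reminders to take a drug, each to a random half of its patients and independently of the other. The two reminders have the same table. Half of the recipients take the drug, none of the non-recipients do, and patients recover exactly when they take it. Either table yields $1/2\le \mathrm{ACE}\le 1$, since half of the patients might refuse the drug under all circumstances. Now read the tables together. Nobody takes the drug without both reminders, and only half of those who received the first also received the second. Hence everyone who received both took the drug, there are no refusers, and $\mathrm{ACE}=1$.

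Thus separate tables contain information that the single-instrument bounds miss. We will see that with many weak instruments they miss nearly all of it. If no single instrument moves the distribution of $(Y,D)$ by more than $\tau$, the intersection has width at least $1-4\tau$. The sharp bounds depend instead on sums of squared effects, and these need not be small.

Section 2 introduces notation. Section 3 derives the sharp bounds for any number of instruments, with the theorem of Balke and Pearl as the case of one binary instrument, and examines their computation. Section 4 reviews earlier work and proves the main result, Theorem 3, on many weak instruments. Section 5 applies the bounds to a liability case.

## 2 NOTATION

The variables $D$ and $Y$ take values in $\{0,1\}$. The vector $Z=(Z_1,\dots,Z_n)$ takes finitely many values and has a known distribution. Each subject has a *type* $r=ab$, where $a=Y_0$ and $b=Y_1$ are the responses without and with treatment. We assume that $Y=Y_D$ and that $Z$ is independent of the type. These are the assumptions of [Balke and Pearl, 1994], applied to the vector $Z$. No restriction is placed on how subjects choose their treatment, and the tables are taken as known exactly.

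A *cell* $c=yd$ is the event $\{Y=y,D=d\}$. It has indicator $1_c$ and probability $p_c$. The symbols $p,\beta,s,m,M,F$ will be indexed by cells, and $\pi,x,u,f,A$ by types. We write $P(y_1)$ for $P(Y=1)$, and similarly $P(y_0)$, $P(d_1)$ and $P(d_0)$.

A function of $Z$ is *additive* if it has the form $\sum_i F_i(Z_i)$. Let $H$ be the space of additive functions with mean zero, with inner product $\langle v,\eta\rangle=E[v\eta]$ and norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto $H$. Put

$$\beta_c=\Pi\, P(c\mid Z),\qquad s_c=\|\beta_c\|,\qquad \beta_D=\beta_{01}+\beta_{11},\qquad \beta_Y=\beta_{10}+\beta_{11},$$

and let $s_D=\|\beta_D\|$ and $s_Y=\|\beta_Y\|$. Knowing the $n$ tables is the same as knowing $E[F(Z)1_c]$ for all additive $F$ and all $c$. It is therefore the same as knowing all the $p_c$ and $\beta_c$. For independent instruments,

$$\Pi f=\sum_i\big(E[f\mid Z_i]-Ef\big),\qquad \beta_c=\sum_i\big(P(c\mid Z_i)-p_c\big).$$

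The unknown of interest is the vector $q=(x_r,u_r)_r\in\mathbb R^8$ of treated and untreated masses,

$$x_r=P(D=1,\text{ type } r),\qquad u_r=P(D=0,\text{ type } r),\qquad \pi_r=x_r+u_r .$$

It determines $\mathrm{ACE}=\pi_{01}-\pi_{10}$, as well as every counterfactual probability of the form $P(Y_0=a,Y_1=b\mid y,d)$. Let $\mathcal I$ be the set of vectors $q$ that arise from models reproducing all the tables. The tables are *compatible* if $\mathcal I\neq\emptyset$. The sharp bounds $\theta_-$ and $\theta_+$ are the minimum and maximum of the ACE over $\mathcal I$.

## 3 BOUNDS FROM SEPARATE TABLES

### 3.1 FUNCTIONAL MODELS

The number of response functions from $Z$ to $D$ is doubly exponential in $n$, so we do not list them. We describe a model by the probabilities $\pi_r$ and the functions

$$f_r(z)=P(D=1,\text{ type } r\mid Z=z),\qquad 0\le f_r\le\pi_r .$$

Any such $(\pi,f)$ comes from a functional model: give each subject an independent uniform variable $\xi$, and treat a subject of type $r$ when $\xi\le f_r(Z)/\pi_r$.

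We have $Ef_r=x_r$. Write $v_r=\Pi f_r$. The cell $b1$ has conditional probability $f_{0b}+f_{1b}$, and the cell $a0$ has conditional probability $\pi_{a0}+\pi_{a1}-f_{a0}-f_{a1}$. Hence the model reproduces the tables exactly when, for all $a$ and $b$,

$$x_{0b}+x_{1b}=p_{b1},\qquad u_{a0}+u_{a1}=p_{a0},\tag{1}$$

$$v_{0b}+v_{1b}=\beta_{b1},\qquad v_{a0}+v_{a1}=-\beta_{a0}.\tag{2}$$

Since $\sum_c\beta_c=0$, the system (2) has one free vector, $w=v_{01}$. Its general solution is $v_r=\chi_r(w-A_r)$, where $\chi_{01}=\chi_{10}=1$, $\chi_{00}=\chi_{11}=-1$, and

$$A_{01}=0,\qquad A_{11}=\beta_{11},\qquad A_{00}=-\beta_{00},\qquad A_{10}=\beta_Y.\tag{3}$$

The values available to $v_r$ form the set $C(x_r,u_r)$, where

$$C(x,u)=\{\Pi f:\ 0\le f\le x+u,\ Ef=x\}.$$

Replacing $f$ by $x+u-f$ shows that $C(u,x)=-C(x,u)$.

### 3.2 SHARP BOUNDS

A *score* $F$ consists of four additive functions $F_c$, one for each cell. Define

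$$J(F)=E[F_{YD}(Z)]+\min_{a,b}\Big\{b-a-E\max\big(F_{a0}(Z),F_{b1}(Z)\big)\Big\}.\tag{4}$$

The first term is computed from the tables, and the second from the distribution of $Z$.

**Theorem 1.** *A vector $q\ge0$ belongs to $\mathcal I$ if and only if it satisfies (1) and there is a $w\in H$ with $\chi_r(w-A_r)\in C(x_r,u_r)$ for all four types. If the tables are compatible, then $\theta_-=\max_F J(F)$. Replacing $b-a$ by $a-b$ in (4) gives $-\theta_+$.*

*Proof.* The first statement was derived in Section 3.1. For the second, observe that the models $\mu=(\pi,f)$ form a polytope, and that $\theta_-$ is the value of a linear program over it. The Lagrangian of this program is

$$\Lambda(\mu,F)=\sum_{r=ab}\pi_r(b-a)+E[F_{YD}(Z)]-\sum_{r=ab}E\big[f_rF_{b1}+(\pi_r-f_r)F_{a0}\big].$$

Minimizing over each $f_r$ pointwise, and then over $\pi$, gives $J(F)$. Linear programming duality completes the proof, and the same argument applies to $-\mathrm{ACE}$. ∎

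When $n=1$ every function of $Z$ is additive. Theorem 1 then returns the bounds of [Balke and Pearl, 1994] for a binary instrument, and those of [Richardson and Robins, 2014] for a many-valued one.

### 3.3 SYMBOLIC BOUNDS

Let $m_c$ be the least $m$ for which $\beta_c\in C(p_c,m-p_c)$. It is the smallest possible maximum of a nonnegative function whose margins are those reported for cell $c$. For $n=1$ it equals $\max_zP(c\mid z)$. If $f$ is such a function and $F$ is additive, then $E[F1_c]=E[Ff]$. Writing $F_+=\max(F,0)$, we obtain

$$E[F(Z)1_c]\le m_c\,E[F(Z)_+].\tag{5}$$

**Proposition 1.** *For compatible tables,*

$$m_{11}+m_{00}-1\ \le\ \theta_-\ \le\ \theta_+\ \le\ 1-m_{10}-m_{01}.\tag{6}$$

*If $-\beta_Y\in C\big(P(y_0)-m_{00},\,P(y_1)-m_{11}\big)$, then the tables are compatible and the first inequality is an equality. The same holds for the last inequality if $\beta_Y\in C\big(P(y_1)-m_{10},\,P(y_0)-m_{01}\big)$.*

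*Proof.* In every model $P(y,d\mid z)\le P(Y_d=y)$ for all $z$. Hence $P(Y_d=y)\ge m_{yd}$, which gives (6).

For the first equality take $w=0$, give type $01$ no mass, and set

$$\begin{aligned}(x_{11},u_{11})&=(p_{11},\ m_{11}-p_{11}),\\ (x_{00},u_{00})&=(m_{00}-p_{00},\ p_{00}),\\ (x_{10},u_{10})&=\big(P(y_0)-m_{00},\ P(y_1)-m_{11}\big).\end{aligned}\tag{7}$$

This vector satisfies (1). The conditions of Theorem 1 hold for types $11$ and $00$ by the definition of $m_c$, and for type $10$ by hypothesis. Its ACE is $m_{11}+m_{00}-1$. Exchanging the two values of $Y$ gives the other equality. ∎

Let $R^2=s_D^2/(P(d_0)P(d_1))$ be the coefficient of determination in the additive regression of $D$ on the instruments.

**Corollary 1.** *For compatible tables, $\ \theta_+-\theta_-\le 1-\sum_c s_c^2/p_c\le 1-R^2$, where cells with $p_c=0$ are omitted.*

*Proof.* A function $f$ with values in $[0,m_c]$, mean $p_c$ and projection $\beta_c$ satisfies $s_c^2\le\operatorname{Var}f\le p_c(m_c-p_c)$. Substituting in (6) gives the first inequality. The Cauchy–Schwarz and triangle inequalities give $s_{0d}^2/p_{0d}+s_{1d}^2/p_{1d}\ge s_D^2/P(d)$ for each $d$. Summing over $d$ gives the second. ∎

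### 3.4 OPTIMIZATION

A formula as simple as the eight-term maximum of Balke and Pearl cannot be expected for general $n$. To show this we use a result of [Gopalan et al., 2015]. Given rationals $c_0,\dots,c_n$ and independent fair signs $Z_i$, it is #P-hard under Turing reductions to decide whether some $f:\{\pm1\}^n\to[0,1]$ has $Ef=c_0$ and $E[fZ_i]=c_i$ for all $i$.

For a model $\mu$, let $\operatorname{err}(\mu)=\sum_{i,c,z_i}|P_\mu(c,z_i)-P(c,z_i)|$ be its total error in reproducing the tables.

**Theorem 2.** *Let the instruments be independent and the data rational and compatible.*

*(a) Computing $\theta_-$ exactly is #P-hard, even when the instruments are fair coins.*

*(b) In time polynomial in the size of the data and in $1/\varepsilon$, one can find a number $\ell\le\theta_-$ such that some model with $\operatorname{err}\le\varepsilon$ has $\mathrm{ACE}\le\ell+\varepsilon$.*

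*Proof.* (a) We may assume $c_0\in(0,1]$ and $|c_i|\le c_0$, since other instances are trivial. The function $c_0\prod_i(1+c_iZ_i/c_0)$ is nonnegative and has the required moments. So the least possible maximum $m$ of such a function is at most $2^n$, and the question is whether $m\le1$. Put $\lambda=2^{-n-2}$ and consider the data

$$p_{11}=\lambda c_0,\qquad p_{00}=p_{10}=\tfrac14,\qquad p_{01}=\tfrac12-\lambda c_0,$$

$$\beta_{11}=-\beta_{10}=\lambda\sum_ic_iZ_i,\qquad \beta_{00}=\beta_{01}=0.$$

Here $m_{00}=1/4$, $m_{11}=\lambda m\le1/4$ and $\beta_Y=0$. By Proposition 1 the tables are compatible and $\theta_-=\lambda m-3/4$.

(b) Write $F_c=\sum_iF_{c,i}$ and restrict the coordinates $F_{c,i}(z_i)$ to $[-K,K]$, with $K=2/\varepsilon$. By the minimax theorem, the maximum of $J$ on this cube is

$$J^*=\min_\mu\{\mathrm{ACE}(\mu)+K\operatorname{err}(\mu)\}.$$

Compatibility gives $J^*\le1$, so a minimizing model has $\operatorname{err}\le\varepsilon$ and $\mathrm{ACE}\le J^*$. It therefore suffices to find a score with $J(F)\ge J^*-\varepsilon$ and to output $\ell=J(F)$.

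Suppose the coordinates of $F$ are multiples of $\varepsilon/(4n)$. Then each $F_{b1}-F_{a0}$ is a sum of independent variables on a grid of polynomial size. Its distribution, unconditionally and given any one $Z_i$, is found by convolution. This yields $J(F)$ and the tables of a model minimizing $\Lambda(\cdot,F)$. That model has a single type, treated when $F_{b1}>F_{a0}$. Its table residual $g$ is a supergradient of $J$ at $F$, and $\|g\|_1\le2n$.

Run projected supergradient ascent on the cube, evaluating $g^t$ at the iterate $F^t$ rounded to the grid. Let $F^*$ maximize $J$ on the cube. The value of $J$ at the rounded iterate is at least $J^*-g^t\cdot(F^*-F^t)-\varepsilon/2$. By the standard regret bound [Zinkevich, 2003], the average of $g^t\cdot(F^*-F^t)$ over $k$ steps is $O(n/\sqrt k)$ times the diameter of the cube. Polynomially many steps bring this below $\varepsilon/2$. ∎

## 4 APPLICATION TO STUDIES WITH MANY WEAK INSTRUMENTS

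Consider a study with many independent instruments, each of which changes the chance of treatment only slightly. This is the usual situation when genetic variants serve as instruments. The question is whether such instruments say anything about the ACE without a model for the response.

The bounds of [Robins, 1989] and [Manski, 1990] were made sharp by [Balke and Pearl, 1994]. Sharp results are now known for many-valued instruments [Richardson and Robins, 2014] and for many-valued treatments and responses [Song et al., 2024]. [Boushehrian et al., 2026] study the number of terms in symbolic bounds. Applied to the vector $Z$, these results require the full table. [Ramsahai, 2012] treats one instrument with separate tables for $D$ and $Y$, and [Trane and Kang, 2022] find such bounds very conservative in genetic studies. General programs over response functions [Duarte et al., 2024] can express our problem, but at a size that grows at least exponentially in $n$. The principle that merging marginal data sets tightens counterfactual bounds appears in [Gresele et al., 2022] and [Sani et al., 2023], who merge data on different causes of one outcome.

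The sets $C(x,u)$ are also familiar outside causal inference. They describe bounded densities with given margins [Gutmann et al., 1991], Chow parameters [Gopalan et al., 2015], and independent private signals [He et al., 2022]. Lemma 1 below is a form of the level-one inequality from the analysis of Boolean functions; compare [Khot et al., 2007]. Lemma 2 adapts the Riesz products used for lacunary series [Salem and Zygmund, 1947]. What is new here, to our knowledge, is the sharp solution of the instrumental problem with separate tables, and its reduction to a program of fixed size.

Throughout this section the instruments are independent. Each $v\in H$ is then uniquely a sum $\sum_iv_i(Z_i)$ of mean-zero terms, and we put $|v|_*=\max_i\max|v_i|$. We measure weakness by

$$\tau=\max_{i,z_i}\ \tfrac12\sum_c|P(c\mid z_i)-p_c|,$$

and assume $\tau>0$. By (3), each difference $A_r-A_{r'}$ is, up to sign, the sum of the $\beta_c$ over a set of cells. Consequently

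$$|w-A_r|_*\le\tau\quad\text{for every $w$ in the convex hull of the four points (3).}\tag{8}$$

Suppose that every $p_c\ge2\tau$, and use only one of the instruments. Then $C(x,u)=\{v\in H:-x\le v\le u\}$, $m_c\le p_c+\tau$ and $|\beta_Y|\le\tau$, so both conditions of Proposition 1 hold. Every single-instrument interval therefore contains

$$[\,p_{11}+p_{00}-1+2\tau,\ \ 1-p_{10}-p_{01}-2\tau\,],$$

which has width $1-4\tau$. The same is true if the arms of all the instruments are pooled into one many-valued instrument. Without any instrument the width is 1, so these methods gain almost nothing.

### 4.1 CONVEX PROGRAMMING FORMULATION

Let $N$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. For $x,u\ge0$ define

$$\rho(x,u)=\inf_tE\big[u(N-t)_++x(t-N)_+\big]=(x+u)\,\varphi\!\left(\Phi^{-1}\!\Big(\frac{x}{x+u}\Big)\right),$$

with $\rho=0$ when $xu=0$. The second expression follows by differentiating in $t$. As an infimum of linear functions with nonnegative coefficients, $\rho$ is concave, homogeneous, nondecreasing and superadditive. It is also symmetric, and $\rho(1,1)=\sqrt{2/\pi}>3/4$.

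We now replace each set $C(x_r,u_r)$ in Theorem 1 by a ball. Let $\mathcal B$ be the set of vectors $q\ge0$ for which there is a $w\in H$ with

$$\|w-A_r\|\le\rho(x_r,u_r)\qquad\text{for all four types.}\tag{9}$$

The set $\mathcal B$ is convex. Let $\mathcal G$ consist of the vectors in $\mathcal B$ that satisfy (1). The *Gaussian bounds* $\theta_-^G$ and $\theta_+^G$ solve the program

$$\text{minimize or maximize}\quad \pi_{01}-\pi_{10}\quad\text{subject to } q\ge0,\ (1)\text{ and }(9).$$

Projecting $w$ onto the convex hull of the $A_r$ increases none of the distances in (9). We may therefore take $w$ in that hull, where it has three free coordinates. Eq. (1) leaves four free masses, so the program has seven variables. It involves the data only through $p$ and the matrix

$$\langle\beta_c,\beta_{c'}\rangle=\sum_i\operatorname{Cov}\big(P(c\mid Z_i),P(c'\mid Z_i)\big).$$

These amount to nine free numbers, whatever the value of $n$.

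Let $\mathbf 1$ be the all-ones vector. The data have *margin* $\gamma>0$ if some $q^\circ$ satisfying (1) has $q^\circ-\gamma\mathbf 1\in\mathcal B$. This is a strict feasibility condition on the same nine numbers. For example, suppose all $p_c>0$ and the program has a feasible point $q$ when the $\beta_c$ are multiplied by $1+\kappa$, with $\kappa>0$. Then $q/(1+\kappa)\in\mathcal B$. Sharing the missing mass of each cell equally between its two entries gives margin $\kappa\min_cp_c/(2+2\kappa)$.

**Theorem 3.** *For any number of independent instruments, with any distributions, the following hold.*

*(a) If $q\in\mathcal I$, then $q+\sqrt\tau\,\mathbf 1\in\mathcal B$.*

*(b) If $q$ satisfies (1) and $q-3\sqrt\tau\,\mathbf 1\in\mathcal B$, then $q\in\mathcal I$.*

*(c) If the data have margin $\gamma\ge3\sqrt\tau$, then the tables are compatible, and every point of either $\mathcal I$ or $\mathcal G$ is within total variation distance $3\sqrt\tau/\gamma$ of a point of the other. Moreover,*

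$$|\theta_--\theta_-^G|\le\frac{3\sqrt\tau}{\gamma},\qquad|\theta_+-\theta_+^G|\le\frac{3\sqrt\tau}{\gamma}.$$

No variable in the model is assumed to be normal. The normal distribution enters only through the central limit theorem.

### 4.2 ACCURACY OF THE PROGRAM

We use the following form of that theorem ([Tyurin, 2009], Theorem 4; also [Goldstein, 2010]). If the $X_i$ are independent with mean zero and total variance $\sigma^2>0$, and $h$ is 1-Lipschitz, then

$$\Big|Eh\Big(\sum_iX_i\Big)-Eh(\sigma N)\Big|\le\sigma^{-2}\sum_iE|X_i|^3 .$$

For $\eta\in H$ this gives

$$|Eh(\eta)-Eh(\|\eta\|N)|\le|\eta|_*.\tag{10}$$

The first lemma limits the size of $C(x,u)$.

**Lemma 1.** *If $v\in C(x,u)$ and $\eta\in H$, then $\langle v,\eta\rangle\le\rho(x,u)\|\eta\|+\frac{x+u}2|\eta|_*$.*

*Proof.* Write $v=\Pi f$ with $Ef=x$ and $-x\le f-x\le u$. For every real $t$,

$$\langle v,\eta\rangle=E[(f-x)(\eta-t)]\le E\big[u(\eta-t)_++x(t-\eta)_+\big].$$

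The last integrand equals $\frac{x+u}2|\eta-t|+\frac{u-x}2(\eta-t)$. By (10), replacing $\eta$ with $\|\eta\|N$ changes its mean by at most $\frac{x+u}2|\eta|_*$. Now take the infimum over $t$. ∎

For the converse we must construct a treatment rule that matches all $n$ tables exactly, although a normal approximation matches them only roughly. The next lemma removes the discrepancy at a cost independent of $n$.

**Lemma 2.** *If $v\in H$ has $\|v\|\le\delta$ and $|v|_*\le\delta$, then there is a function $g$ with $Eg=0$, $\Pi g=v$ and $|g|\le e\,\delta$.*

*Proof.* By scaling, let $\delta=1$. Consider $E\sqrt{t^2-v_j^2}$ as a function of $t\ge1$. At $t=1$ it is at most 1. At $t=1+Ev_j^2$ it is at least 1, because $\sqrt{t^2-v_j^2}\ge t-v_j^2$. Choose $t_j$ between these two points so that it equals 1.

The complex variables

$$W_j=\sqrt{t_j^2-v_j^2}+\mathrm i\,v_j$$

are independent, with mean 1 and constant modulus $t_j$. Let $g$ be the imaginary part of $\prod_jW_j$. Then $E[g\mid Z_j]=v_j$ for every $j$, and $|g|\le\prod_jt_j\le\exp(\|v\|^2)\le e$. ∎

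**Lemma 3.** *Let $x,u\ge3\sqrt\tau$ and $x+u\le1$. If $v\in H$ has $|v|_*\le\tau$ and $\|v\|\le\rho(x-3\sqrt\tau,\,u-3\sqrt\tau)$, then $v\in C(x,u)$.*

*Proof.* Put $\Delta=\sqrt\tau$, so that $\Delta\le1/6$. Let

$$s=\|v\|,\qquad m=x+u-2\Delta,\qquad \rho_0=\rho(x-\Delta,u-\Delta).$$

Superadditivity gives $\rho_0\ge s+\frac32\Delta$. Hence $\sigma=\sqrt{\rho_0^2-s^2}$ satisfies

$$\sigma^2\ge3s\Delta+\tfrac94\Delta^2.\tag{11}$$

Choose $t$ with $m\Phi(t)=x-\Delta$, so that $m\varphi(t)=\rho_0$, and define

$$\psi(\xi)=m\,\Phi\!\Big(\frac{t\rho_0+\xi}{\sigma}\Big).$$

Since $\sigma^2+s^2=\rho_0^2$, we have $E\psi(sN+\xi)=m\Phi(t+\xi/\rho_0)$ for all $\xi$. Therefore

$$E\psi(sN)=x-\Delta,\qquad E\psi'(sN)=1 .$$

Also $|\psi'|\le0.4/\sigma$ and $|\psi''|\le1/(4\sigma^2)$.

Our first approximation is $f_0=\psi(v)$, which takes values in $[0,m]$. By (10) and (11),

$$|Ef_0-(x-\Delta)|\le0.4\,\tau/\sigma\le0.3\,\Delta.\tag{12}$$

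To compute its projection, let $k_j(\xi)=E\psi(v-v_j+\xi)-\xi$. By independence, the $j$-th term of $\Pi f_0-v$ is $k_j(v_j)-Ek_j(v_j)$. For $|\xi|\le\tau$ we have $|\xi-v_j|\le2\tau$, so (10) gives

$$|k_j'(\xi)|\le|E\psi'(v-v_j+\xi)-E\psi'(v)|+|E\psi'(v)-E\psi'(sN)|\le\frac{3\tau}{4\sigma^2}.$$

The $j$-th term thus has norm at most $\frac{3\tau}{4\sigma^2}\|v_j\|$ and absolute value at most $\frac{3\tau^2}{2\sigma^2}$. The terms are orthogonal, and so (11) yields

$$\|\Pi f_0-v\|\le\frac{3\tau s}{4\sigma^2}\le\frac\Delta4,\qquad|\Pi f_0-v|_*\le\frac23\Delta^2\le\frac\Delta4 .$$

Lemma 2 now provides a mean-zero $g$ with $\Pi g=v-\Pi f_0$ and $|g|\le0.7\Delta$. Set

$$f=f_0+g+(x-Ef_0).$$

Then $Ef=x$ and $\Pi f=v$. By (12), the constant $x-Ef_0$ lies in $[0.7\Delta,\,1.3\Delta]$. Hence $0\le f\le m+2\Delta=x+u$. ∎

*Proof of Theorem 3.* (a) Let $w$ be the vector given by Theorem 1, and let $w'$ be its projection onto the convex hull of the $A_r$. Fix $r$, and put $\ell=\|w'-A_r\|$ and $\rho_r=\rho(x_r,u_r)$. The projection satisfies $\langle w-w',\,w'-A_r\rangle\ge0$. Together with Lemma 1 and (8), this gives

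$$\ell^2\le\langle w-A_r,\,w'-A_r\rangle=\langle v_r,\,\chi_r(w'-A_r)\rangle\le\rho_r\ell+\tau/2 .$$

It follows that

$$\ell\le\rho_r+\sqrt{\tau/2}\le\rho_r+\rho(1,1)\sqrt\tau\le\rho(x_r+\sqrt\tau,\,u_r+\sqrt\tau).$$

So $w'$ satisfies (9) for $q+\sqrt\tau\,\mathbf 1$.

(b) Choose $w$ in the convex hull of the $A_r$ so that (9) holds for $q-3\sqrt\tau\,\mathbf 1$. By (8) and Lemma 3, $\chi_r(w-A_r)\in C(x_r,u_r)$ for each $r$. Theorem 1 gives $q\in\mathcal I$.

(c) By monotonicity, $q^\circ\in\mathcal G$. For any $q$ satisfying (1) and any $\lambda\in[0,1]$, the vector $q_\lambda=(1-\lambda)q+\lambda q^\circ$ also satisfies (1). It is within total variation distance $\lambda$ of $q$.

If $q\in\mathcal G$, take $\lambda=3\sqrt\tau/\gamma$. By convexity,

$$q_\lambda-3\sqrt\tau\,\mathbf 1=(1-\lambda)q+\lambda(q^\circ-\gamma\mathbf 1)\in\mathcal B,$$

and (b) gives $q_\lambda\in\mathcal I$.

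If $q\in\mathcal I$, take $\lambda=\sqrt\tau/(\gamma+\sqrt\tau)$. By (a) and convexity,

$$q_\lambda=(1-\lambda)(q+\sqrt\tau\,\mathbf 1)+\lambda(q^\circ-\gamma\mathbf 1)\in\mathcal B,$$

so $q_\lambda\in\mathcal G$.

Finally, every nonnegative solution of (1) has its ACE in $[p_{11}+p_{00}-1,\ 1-p_{10}-p_{01}]$. This interval has length 1, so passing from $q$ to $q_\lambda$ changes the ACE by at most $\lambda$. ∎

### 4.3 CLOSED-FORM BOUNDS

Assume that all $p_c>0$. Let $M(p,s)$ be the least $m\ge p$ with $\rho(p,m-p)\ge s$. Then $M(p,0)=p$, and for $s>0$,

$$M(p,s)=\frac p{\Phi(t)},\qquad\text{where $t$ solves}\quad\frac{\varphi(t)}{\Phi(t)}=\frac sp .$$

The ratio $\varphi/\Phi$ is the inverse Mills ratio. Write $M_c=M(p_c,s_c)$, and recall that $s_c^2=\sum_i\operatorname{Var}P(c\mid Z_i)$.

**Corollary 2.** *If $\mathcal G\ne\emptyset$, then*

$$M_{11}+M_{00}-1\ \le\ \theta_-^G\ \le\ \theta_+^G\ \le\ 1-M_{10}-M_{01}.\tag{13}$$

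*The first inequality is an equality if $s_Y\le\rho\big(P(y_0)-M_{00},\,P(y_1)-M_{11}\big)$. The last is an equality if $s_Y\le\rho\big(P(y_1)-M_{10},\,P(y_0)-M_{01}\big)$. In each condition the arguments of $\rho$ must be nonnegative.*

*Proof.* By (3), (9) and superadditivity,

$$s_{11}=\|A_{11}-A_{01}\|\le\rho(x_{11},u_{11})+\rho(x_{01},u_{01})\le\rho(p_{11},\,u_{01}+u_{11}).$$

Hence $P(Y_1=1)=p_{11}+u_{01}+u_{11}\ge M_{11}$. In the same way $s_{00}\le\rho(x_{00}+x_{01},\,p_{00})$, so $P(Y_0=0)\ge M_{00}$. For equality, use $w=0$ and the masses (7), with $M$ in place of $m$. Exchanging the values of $Y$ gives the upper bound. ∎

The construction (7) contains no subjects of type $01$. It can therefore certify only a nonpositive lower bound, and likewise only a nonnegative upper bound. When a condition of Corollary 2 fails, (13) still holds, but the exact Gaussian bound must be found from the program.

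A small correction makes the closed form valid for all compatible tables, with no margin condition. Lemma 1 with $v=\eta=\beta_c$ gives $s_c^2\le\rho(p_c,m_c-p_c)\,s_c+\tau/2$. Thus, whenever $s_c>0$, we may substitute in (6) the estimate

$$m_c\ge M\Big(p_c,\ \big(s_c-\tfrac{\tau}{2s_c}\big)_+\Big).$$

We can also find the largest width allowed by a given effect of the instruments on the treatment. The function $M$ is homogeneous, subadditive, and increasing in $s$. Hence (13) implies

$$\theta_+^G-\theta_-^G\le2-M\big(P(d_1),s_D\big)-M\big(P(d_0),s_D\big).$$

Equality holds when $Y$ is a fair coin independent of $(Z,D)$. Indeed, $s_Y=0$ in that case, and each $M_{yd}=\frac12M(P(d),s_D)$. This is at most $\frac12$, because $\mathcal G\ne\emptyset$ forces $s_D\le\rho(P(d_1),P(d_0))$. So both conditions of Corollary 2 are met. When half the population is treated, the largest width is about $0.87$ for $R^2=0.05$ and about $0.57$ for $R^2=0.25$. The width of the intersected bounds tends to 1 in both cases.

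### 4.4 SEPARATE SAMPLES FOR TREATMENT AND RESPONSE

Genetic studies often report only $P(d\mid z_i)$ and $P(y\mid z_i)$. Let $\tau$ now be the largest deviation of these probabilities from their means. Eq. (1) is replaced by

$$\sum_r\pi_r=1,\qquad\sum_rx_r=P(d_1),\qquad x_{01}+x_{11}+u_{10}+u_{11}=P(y_1).$$

Eq. (2) is replaced by $\sum_rv_r=\beta_D$ and $v_{01}-v_{10}=\beta_Y$. With $w=v_{01}$ and $A=(\beta_D+\beta_Y)/2$, these two equations say that $v_{10}=w-\beta_Y$ and $v_{00}+v_{11}=2(A-w)$. Accordingly we replace (9) by

$$\|w\|\le\rho(x_{01},u_{01}),\qquad\|w-\beta_Y\|\le\rho(x_{10},u_{10}),$$

$$2\|A-w\|\le\rho(x_{00},u_{00})+\rho(x_{11},u_{11}).$$

**Corollary 3.** *With these definitions, Theorem 3 holds with $2\tau$ in place of $\tau$ and with the two error bounds for the ACE doubled.*

*Proof.* Project $w$ onto the triangle with vertices $0$, $\beta_Y$ and $A$, obtaining $w'$. The vectors $w'$, $w'-\beta_Y$ and $2(A-w')$ all have $|\cdot|_*\le2\tau$.

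In part (a), types $01$ and $10$ are treated as before. For the third constraint, apply Lemma 1 to both $v_{00}$ and $v_{11}$ with $\eta=2(A-w')$, and add the results. The error terms total at most $\tau$, since $\pi_{00}+\pi_{11}\le1$.

In part (b), divide $2(A-w')$ between $v_{00}$ and $v_{11}$ in proportion to their radii, and apply Lemma 3 to all four types.

Part (c) is unchanged, except that the ACE now ranges over an interval of length at most 2. ∎

## 5 APPLICATION TO LIABILITY JUDGMENT

The following case is fictitious, and its numbers were chosen to separate the methods clearly.

The maker of a dietary supplement tested 25 advertisements. Each was sent to a random half of the households in a city, independently of the others. The company's analysts recorded use of the supplement ($D$) and later liver damage ($Y$), but they kept only one table per advertisement. All 25 tables were the same:

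| | $y_0,d_0$ | $y_0,d_1$ | $y_1,d_0$ | $y_1,d_1$ |
|---|---|---|---|---|
| not sent | 0.460 | 0.085 | 0.115 | 0.340 |
| sent | 0.340 | 0.115 | 0.085 | 0.460 |

A user who suffered liver damage sues. The court asks for the probability that she would have been spared without the supplement,

$$P(Y_0=0\mid d_1,y_1)=x_{01}/p_{11}.$$

The defense applies the formula of [Balke and Pearl, 1994] to each table and obtains

$$-0.08\le\mathrm{ACE}\le0.77,$$

so the supplement might even be protective. It also exhibits a population that reproduces the common table:

- A share 0.425 never use the product.
- A share 0.425 always use it, and would all have been harmed without it.
- The remaining 0.15 use it exactly when the advertisement arrives. They comprise 0.09 of type $01$ and 0.03 each of types $00$ and $11$.

In this population the probability sought by the court is $0.045/0.4\approx0.11$.

The plaintiff replies that no such population can account for all 25 tables at once. Let $S$ be the number of advertisements a household received minus the number it did not. Then

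$$E|S|=25\binom{24}{12}2^{-24}\approx4.0295,$$

and since $S$ is odd and symmetric, $E(1\pm S)_+=(1+E|S|)/2\approx2.5148$. Use $F=1+S$ in (5) for the treated cells, and $F=1-S$ for the untreated cells. The tables give $E[F1_c]=4.75\,p_c$ in every cell, so $m_c\ge1.888\,p_c$. Eq. (6) then yields

$$0.51\le\mathrm{ACE}\le0.63 .$$

For comparison, $s_c/p_c=0.75$ in every cell, and the closed form of Section 4.3 gives $M_c\approx1.885\,p_c$.

The same calculation answers the court's question. We have $x_{11}\le P(Y_0=1)-p_{10}\le1-m_{00}-p_{10}\le0.145$, and therefore

$$P(Y_0=0\mid d_1,y_1)\ge\frac{0.4-0.145}{0.4}>0.63 .$$

The plaintiff's argument does not rest on contradictory data. The tables are reproduced if each household, with probability $3.75/E|S|\approx0.93$, uses the product exactly when $S>0$ and otherwise tosses a coin, and if $Y$ independently agrees with $D$ with probability 0.8. No single table shows that the product was more likely than not the cause of the injury, but the tables together do.

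## 6 CONCLUSION

This paper has extended the sharp bounds of Balke and Pearl to any number of instruments reported one at a time. The strengths of independent instruments combine through sums of squares. As a result, instruments that are nearly useless separately can together determine the sign of an effect or settle a question of liability.

For arbitrary instruments the sharp bounds are an optimum over additive scores. For many independent weak instruments they reduce, with explicit error, to the question of whether four balls have a common point, and in part of the range to a closed form.

The results assume a binary treatment, a binary response, and tables known without sampling error. The constants in Theorem 3 are conservative, and we do not claim that the rate $\sqrt\tau$ is optimal. For moderate $n$, Eq. (5) and Theorem 2 provide valid bounds with no normal approximation.

## References

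[Balke and Pearl, 1994] A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *Uncertainty in Artificial Intelligence*, 1994.

[Boushehrian et al., 2026] A. Boushehrian, M. R. Badri, S. Akbari, and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

[Duarte et al., 2024] G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 2024.

[Goldstein, 2010] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38, 2010.

[Gopalan et al., 2015] P. Gopalan, N. Nisan, and T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. arXiv:1504.07687.

[Gresele et al., 2022] L. Gresele et al. Causal inference through the structural causal marginal problem. arXiv:2202.01300.

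[Gutmann et al., 1991] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. Existence of probability measures with given marginals. *Annals of Probability*, 19, 1991.

[He et al., 2022] K. He, F. Sandomirskiy, and O. Tamuz. Private private information. arXiv:2112.14356.

[Khot et al., 2007] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37, 2007.

[Manski, 1990] C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review, Papers and Proceedings*, 80, 1990.

[Ramsahai, 2012] R. R. Ramsahai. Causal bounds and observable constraints for non-deterministic models. *Journal of Machine Learning Research*, 13, 2012.

[Richardson and Robins, 2014] T. S. Richardson and J. M. Robins. ACE bounds; SEMs with equilibrium conditions. *Statistical Science*, 29, 2014. See also arXiv:2401.13758.

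[Robins, 1989] J. M. Robins. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*, 1989.

[Salem and Zygmund, 1947] R. Salem and A. Zygmund. On lacunary trigonometric series. *Proceedings of the National Academy of Sciences*, 33, 1947.

[Sani et al., 2023] N. Sani, A. A. Mastakouri, and D. Janzing. Bounding probabilities of causation through the causal marginal problem. arXiv:2304.02023.

[Song et al., 2024] Y. Song, F. R. Guo, K. C. G. Chan, and T. S. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

[Trane and Kang, 2022] R. M. Trane and H. Kang. Nonparametric bounds in two-sample summary-data Mendelian randomization: some cautionary tales for practice. *Statistics in Medicine*, 41, 2022.

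[Tyurin, 2009] I. Tyurin. New estimates of the convergence rate in the Lyapunov theorem. arXiv:0912.0726.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*, 2003.
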